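# Subdifferential characterization of approximate convexity: aligned subgradients and exact error terms

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower semicontinuous function on a Banach space is known to be approximately convex at a point exactly when its Clarke subdifferential is submonotone there. We prove that submonotonicity need only be tested on negatively aligned subgradients, that is, along bounded sequences on which $\langle x^*-y^*,x-y\rangle$ approaches the trivial bound $-\|x^*-y^*\|\,\|x-y\|$. In particular, a relative error $\kappa\|x^*-y^*\|\,\|x-y\|$ with $\kappa<1$ may be allowed in the subdifferential criteria for approximate convexity and for convexity. The tool is a three points mean value inequality that also controls the norm of $x^*-y^*$. We give a directional version as well. We also characterize, by a four points inequality and with no loss of constants, the lower semicontinuous functions whose subdifferential is monotone up to a prescribed upper semicontinuous error.

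**Key words** Approximate convexity, submonotone operator, negative alignment, mean value inequality, optimal transport.

**AMS Subject Classification** *Primary* 26B25; 47H05; *Secondary* 49J52.

## 1 Introduction

A lower semicontinuous function on a Banach space is convex precisely when its Clarke subdifferential is monotone [2]. Relaxing both properties by a first order error leads to the approximately convex functions of Ngai, Luc and Théra [15] and to the submonotone operators of Spingarn [22]. The two relaxed notions still correspond. This was proved for locally Lipschitz functions in [3], and for lower semicontinuous functions by Daniilidis, Jules and Lassonde [4, Theorem 5] and Ngai and Penot [16]; the paper [4] includes a directional version. Constant errors and errors of power type were studied in [14] and [9], and general error functions on an interval in [6]. A systematic account is given in [23]. In these criteria the error is independent of the subgradients. Errors that grow with the subgradients occur in the theory of primal lower nice functions [17], where they lead to a different class of functions.

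We show that the hypothesis of [4, Theorem 5] can be weakened considerably without changing its conclusion. Every operator satisfies
$$\langle x^*-y^*,x-y\rangle\ge-\|x^*-y^*\|\,\|x-y\|.$$
Our main result (Theorem 7) states that a lower semicontinuous function is approximately convex at $x_0$ as soon as, near $x_0$, the differences $x^*-y^*$ of its subgradients are small *whenever this trivial inequality is asymptotically an equality*. Nothing is required of the other pairs. For weakly lower semicontinuous functions on reflexive spaces, only the cases of exact equality need be tested. The phenomenon is specific to subdifferentials: it fails for general operators already in the plane. Our second result (Theorem 8) is an exact quantitative form of [4, Theorem 5], for upper semicontinuous errors of any size and sign. For continuous errors that vanish on the diagonal and are subadditive along segments, it identifies the best error in the convexity inequality as an optimal transport cost. Both theorems, apart from the exact equality test, extend to the other subdifferentials considered in [4] (Section 5).

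Several ingredients come from earlier work. The notion of negative alignment is adapted from Simons [20], who used it for maximal monotone operators. Simons and Wang [21] obtained almost aligned subgradients of nonconvex functions from Ekeland's principle, in order to prove Minty type density theorems. In Euclidean spaces, the link between convexity and uniqueness of proximal points is known [24]. The proof of our mean value inequality (Theorem 2) moves two points while keeping their barycenter nearly fixed, in the spirit of the maximum principles of [12, 7]. Its estimate over a whole cone of directions is in the spirit of [1]. The four points inequality (Proposition 3) is a direct adaptation of [4, Theorem 1].

## 2 Mean value inequalities for pairs of subgradients

In all that follows, $X\neq\{0\}$ is a real Banach space with dual $X^*$ and unit sphere $S_X$, and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. We write $B(x,\delta)$ for a closed ball, $d_K$ for the distance to a set $K$, and
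$$e(x,y):=(y-x)/\|y-x\|\qquad(x\ne y).$$
Operators are identified with their graphs. For $x\in\operatorname{dom}f$, the Clarke subdifferential $\partial_Cf(x)$ consists of the $x^*\in X^*$ dominated by
$$f'_{CR}(x;h):=\sup_{\lambda>0}\ \limsup_{t\searrow0,\ x'\to_fx}\ \inf_{h'\in B(h,\lambda)}\frac{f(x'+th')-f(x')}{t},\tag{1}$$
where $x'\to_fx$ means $(x',f(x'))\to(x,f(x))$. It is empty outside $\operatorname{dom}f$. The symbol $\partial$ denotes the subdifferential of convex analysis. We use two classical facts, from [5] and [18, Theorem 2].

**Ekeland Principle:** *Let $G$ be lower semicontinuous and bounded below on a closed subset $Q$ of a Banach space, let $\xi_0\in Q$ with $G(\xi_0)<+\infty$, and let $\sigma>0$. Then some $\xi\in Q$ with $G(\xi)\le G(\xi_0)$ minimizes $G+\sigma\|\cdot-\xi\|$ on $Q$.*

**Sum Rule:** *If $F$ is lower semicontinuous, $\psi$ is convex and continuous, and $F+\psi$ has a finite local minimum at $\xi$, then $0\in\partial_CF(\xi)+\partial\psi(\xi)$.*

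We shall apply these to $F(u,v):=tf(u)+(1-t)f(v)$ on $X\times X$, where $0<t<1$. By lower semicontinuity, $(u',v')\to_F(u,v)$ forces $u'\to_fu$. Taking increments $(h',0)$ in (1) therefore gives $F'_{CR}((u,v);(h,0))\le tf'_{CR}(u;h)$. The second variable is treated alike, so
$$\partial_CF(u,v)\subset t\,\partial_Cf(u)\times(1-t)\,\partial_Cf(v).\tag{2}$$

For a closed convex cone $K\subset X$ and $p\in X^*$, put $|p|_K:=\sup\{\langle p,v\rangle\mid v\in K,\ \|v\|\le1\}$.

**Definition 1 (Alignment pairs)** Let $T:X\rightrightarrows X^*$, $V\subset X$ and $\eta>0$. A pair $(r,s)$ of positive numbers is a *$(K,\eta)$-alignment pair of $T$ on $V$* if there are bounded sequences $\{(x_n,x_n^*)\}_n$ and $\{(y_n,y_n^*)\}_n$ in $T$, with $x_n,y_n\in V$ and $x_n\ne y_n$, such that, for $e_n:=e(x_n,y_n)$,
$$d_K(e_n)\le\eta,\qquad\|x_n-y_n\|\to r,\qquad\limsup_n|x_n^*-y_n^*|_K\le s=\lim_n\langle x_n^*-y_n^*,e_n\rangle.$$
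When $K=X$ we speak simply of an *alignment pair*. The conditions then read
$$\|x_n-y_n\|\to r,\qquad\|x_n^*-y_n^*\|\to s,\qquad\langle x_n^*-y_n^*,x_n-y_n\rangle\to-rs.\tag{3}$$

Cones other than $X$ are needed only for the directional results.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$; we allow $\omega(0)>0$. We set $\Omega(r):=\int_0^r\omega$. Given $c,L,M>0$, consider the penalty
$$\varphi(w):=\Omega(\|w\|)+c\|w\|+M(\|w\|-L)^++Md_K(w).\tag{4}$$
It is nonnegative, convex, and Lipschitz on bounded sets.

For $w\neq0$, convex calculus writes each $p\in\partial\varphi(w)$ as $p=\sigma j+Mk$, with $\sigma\ge\omega(\|w\|)+c$, $j\in\partial\|\cdot\|(w)$ and $k\in\partial d_K(w)$. Since $d_K$ is sublinear, $k$ is nonpositive on $K$ and $\langle k,w\rangle=d_K(w)\ge0$. Hence $|p|_K\le\sigma\le\langle p,w/\|w\|\rangle$, and so
$$\max\{|p|_K,\ \omega(\|w\|)+c\}\le\langle p,w/\|w\|\rangle\qquad(w\ne0,\ p\in\partial\varphi(w)).\tag{5}$$

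**Theorem 2 (An aligned three points mean value inequality)** *Let $x,y\in\operatorname{dom}f$ with $L:=\|x-y\|>0$, and let $z=tx+(1-t)y$ with $t\in(0,1)$. Let $K$ be a closed convex cone containing $y-x$, let $\eta>0$, and let $\omega$ be a modulus. Assume that $f$ is bounded below on $B(z,R)$ for some $R>L$, and that*
$$f(z)>tf(x)+(1-t)f(y)+t(1-t)\,\Omega(L).$$
*Then $\partial_Cf$ has a $(K,\eta)$-alignment pair $(r,s)$ on $B(z,R)$ with $r<R$ and $s>\omega(r)$. If $X$ is reflexive and $f$ is weakly lower semicontinuous, both sequences in Definition 1 can be taken constant.*

**Proof.** Put $\tau:=t(1-t)$ and $m:=\inf_{B(z,R)}f$. Choose $c>0$ such that
$$a:=tf(x)+(1-t)f(y)+\tau(\Omega(L)+cL)<f(z),$$
and then $r_0>0$ such that $f>a$ on $B(z,2r_0)$. Fix $\beta$ and $M>0$ with
$$0<\beta<\min\{r_0,\ \eta r_0,\ (R-L)/2\},\qquad\tau M\beta\ge a-m.$$
With $\varphi$ as in (4), define on $Q:=B(z,R)\times B(z,R)$ the function
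$$G(u,v):=tf(u)+(1-t)f(v)+\tau\varphi(v-u)+M\|tu+(1-t)v-z\|.$$
It is lower semicontinuous and bounded below, and $G(x,y)=a$.

Let $(u,v)\in Q$ satisfy $G(u,v)\le a$, and put $w:=v-u$. By the choice of $M$,
$$\|w\|\le L+\beta,\qquad d_K(w)\le\beta,\qquad\|tu+(1-t)v-z\|\le\beta.$$
Thus $u$ and $v$ lie within $\|w\|+\beta<R$ of $z$, and $(u,v)$ is interior to $Q$. If we had $\|w\|\le r_0$, both points would lie in $B(z,2r_0)$, giving $G(u,v)>a$. Consequently
$$r_0<\|w\|\le L+\beta,\qquad d_K(w/\|w\|)\le\beta/r_0<\eta.\tag{6}$$

The Ekeland Principle provides $(x_n,y_n)\in Q$ with $G(x_n,y_n)\le a$ which minimizes
$$(u,v)\mapsto G(u,v)+\tfrac1n(\|u-x_n\|+\|v-y_n\|)$$
on $Q$. This point is interior to $Q$, and $w_n:=y_n-x_n$ satisfies (6). By the Sum Rule and (2), there are $x_n^*\in\partial_Cf(x_n)$, $y_n^*\in\partial_Cf(y_n)$, $p_n\in\partial\varphi(w_n)$ and $q_n\in X^*$ with $\|q_n\|\le M$ such that
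$$\|tx_n^*-\tau p_n+tq_n\|\le1/n,\qquad\|(1-t)y_n^*+\tau p_n+(1-t)q_n\|\le1/n.$$
Hence, with errors tending to $0$ in norm,
$$x_n^*=(1-t)p_n-q_n+o(1),\qquad y_n^*=-tp_n-q_n+o(1).$$
Since $M$ is fixed and $\{w_n\}$ is bounded, all these sequences are bounded. On subtracting, the multiplier $q_n$ of the barycenter constraint cancels:
$$x_n^*-y_n^*=p_n+o(1).\tag{7}$$

Pass to a subsequence along which $\|w_n\|\to r$ and $\langle p_n,w_n/\|w_n\|\rangle\to s$. By (5), (6) and (7), $(r,s)$ is a $(K,\eta)$-alignment pair with $r_0\le r<R$ and $s\ge\omega(r)+c$.

Under the additional assumptions, $G$ is weakly lower semicontinuous on the weakly compact set $Q$, so it attains its minimum. The same computation at a minimizer has no error terms. ∎

**Remark.** Weak lower semicontinuity cannot be omitted from the last assertion. On $L^2(0,1)$, let $A$ be multiplication by the variable and $f(x):=-\frac12\langle Ax,x\rangle$. This function is not convex, but constant sequences satisfying (3) would produce an eigenvector of $A$, and $A$ has none.

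The next statement separates the two segments of [4, Theorem 1]. The use of the monotonicity of $\partial d_{[x,y]}$ is taken from that proof.

**Proposition 3 (A four points mean value inequality)** *Let $x,y\in\operatorname{dom}f$ be distinct, let $u\in(x,y)$ and $v\in(u,y)$, and let $s\in\mathbb R$ satisfy*
$$s<\frac{f(u)-f(x)}{\|u-x\|}+\frac{f(v)-f(y)}{\|v-y\|}.$$
*Then there are sequences $\{(x_n,x_n^*)\}_n$ and $\{(y_n,y_n^*)\}_n$ in $\partial_Cf$ with $x_n\to\bar x\in[x,u)$, $y_n\to\bar y\in(v,y]$ and*
$$\liminf_n\langle x_n^*-y_n^*,e(x_n,y_n)\rangle\ge s.$$

**Proof.** Write $s=\alpha+\beta$, where the real numbers $\alpha$ and $\beta$ are strictly smaller than the first and the second quotient respectively. Choose $p,q\in X^*$ with $\langle p,e(x,y)\rangle=\alpha$ and $\langle q,e(x,y)\rangle=-\beta$. Then
$$(f-p)(x)<(f-p)(u),\qquad(f-q)(y)<(f-q)(v).$$
By compactness of $[x,y]$, the function $f$ is bounded below on a closed bounded neighborhood $W$ of this segment. Apply the Ekeland Principle on $W$, with $\sigma=1/n$, to $f-p+nd_{[x,u]}$ starting from $x$, and to $f-q+nd_{[v,y]}$ starting from $y$. Call the resulting points $x_n$ and $y_n$.

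We have $d_{[x,u]}(x_n)\to0$, so along a subsequence $x_n\to\bar x\in[x,u]$. Lower semicontinuity gives $(f-p)(\bar x)\le(f-p)(x)$, whence $\bar x\ne u$. Likewise we may assume $y_n\to\bar y\in(v,y]$.

The functions $d_{[x,u]}$ and $d_{[x,y]}$ agree on $B(\bar x,\|u-\bar x\|/2)$. Similarly, $d_{[v,y]}$ and $d_{[x,y]}$ agree near $\bar y$. For large $n$, the Sum Rule thus yields subgradients
$$x_n^*=p-\xi_n+o(1),\qquad y_n^*=q-\zeta_n+o(1),$$
where $(x_n,\xi_n)$ and $(y_n,\zeta_n)$ belong to $\partial(nd_{[x,y]})$. By monotonicity,
$$\langle\zeta_n-\xi_n,y_n-x_n\rangle\ge0.\tag{8}$$
Since $e(x_n,y_n)\to e(x,y)$ and $\langle p-q,e(x,y)\rangle=s$, the conclusion follows. ∎

## 3 Slopes of approximately convex functions

For distinct $x,y\in\operatorname{dom}f$ and $z=tx+(1-t)y$ with $t\in(0,1)$, set
$$\Delta f(x,z,y):=\frac{f(z)-f(x)}{\|z-x\|}+\frac{f(z)-f(y)}{\|z-y\|}=\frac{f(z)-tf(x)-(1-t)f(y)}{t(1-t)\|x-y\|}.$$
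Following [15], $f$ is *approximately convex at* $x_0$ if for each $\varepsilon>0$ there is $\delta>0$ such that $\Delta f(x,z,y)\le\varepsilon$ for all such triples in $B(x_0,\delta)$. It is *directionally approximately convex at* $x_0$ [3, 4] if for each $d\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that this holds whenever, in addition, $e(x,y)\in B(d,\delta)$.

To obtain exact statements we compare slopes on disjoint segments instead of adjacent ones. Let $U\subset X$ be open and convex. An *error function* on $U$ is a symmetric upper semicontinuous function
$$\gamma:\{(x,y)\in U\times U\mid x\neq y\}\to\mathbb R\cup\{+\infty\}.$$
Nothing is assumed about its sign or its behavior near the diagonal.

**Definition 4 (Four points inequality, $\gamma$-monotonicity)** The function $f$ satisfies the *four points inequality with error $\gamma$* if, for all distinct $x,y\in U\cap\operatorname{dom}f$, all $u\in(x,y)$ and all $v\in(u,y)$,
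$$\frac{f(u)-f(x)}{\|u-x\|}+\frac{f(v)-f(y)}{\|v-y\|}\le\max_{[x,u]\times[v,y]}\gamma.\tag{9}$$
An operator $T$ is *$\gamma$-monotone* if $\langle x^*-y^*,x-y\rangle\ge-\gamma(x,y)\|x-y\|$ for all $(x,x^*),(y,y^*)\in T$ with $x,y\in U$ distinct.

**Proposition 5 (Clarke subgradients)** *If $f$ satisfies (9), then $\partial_Cf$ is $\gamma$-monotone.*

**Proof.** Let $(x,x^*),(y,y^*)\in\partial_Cf$ with $x,y\in U$ distinct, and put $e:=e(x,y)$. Take $\alpha<\langle x^*,e\rangle$ and $\beta<\langle y^*,-e\rangle$. By (1), there are $\lambda>0$ and sequences $x_n\to_fx$, $y_n\to_fy$, $h_n\searrow0$, $k_n\searrow0$ such that, for all $e'\in B(e,\lambda)$,
$$\frac{f(x_n+h_ne')-f(x_n)}{h_n}>\alpha,\qquad\frac{f(y_n-k_ne')-f(y_n)}{k_n}>\beta.$$
For large $n$ we may take $e'=e(x_n,y_n)$ and apply (9). The two segments shrink to $x$ and $y$, so upper semicontinuity gives $\alpha+\beta\le\gamma(x,y)$. Hence $\langle x^*-y^*,e\rangle\le\gamma(x,y)$. ∎

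**Proposition 6 (Regularity along segments)** *Suppose that $\gamma$ is finite and that $f$ satisfies (9). Let $x,y\in U\cap\operatorname{dom}f$ with $L:=\|x-y\|>0$, and put $e:=e(x,y)$. Then $g(\sigma):=f(x+\sigma e)$ is finite and absolutely continuous on $[0,L]$, and*
$$g'(\sigma)-g'(\sigma')\le\gamma(x+\sigma e,x+\sigma'e)\tag{10}$$
*at all points of differentiability $0<\sigma<\sigma'<L$.*

**Proof.** Finiteness follows from (9). Write $g[a,b]:=(g(b)-g(a))/(b-a)$. For $0\le a<b<a'<b'\le L$, inequality (9) bounds $g[a,b]-g[a',b']$ by the maximum of $\gamma$ on the corresponding product of segments. Shrinking the two intervals gives (10).

Let $0<\ell<L$. Fixing $[a',b']\subset(\ell,L]$ shows that the slopes of $g$ on $[0,\ell]$ are bounded above by some $C$. Symmetrically, its slopes on $[\ell,L]$ are bounded below. As $\ell$ is arbitrary, $g$ is locally Lipschitz on $(0,L)$.

The function $g(\sigma)-C\sigma$ is nonincreasing and lower semicontinuous on $[0,\ell]$, hence continuous at $0$. Being monotone, continuous, and locally Lipschitz on $(0,\ell]$, it is absolutely continuous on $[0,\ell]$. The interval $[\ell,L]$ is handled in the same way. ∎

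## 4 Subdifferential characterizations

An operator $T$ is *submonotone at* $x_0$ if for each $\varepsilon>0$ there is $\delta>0$ such that
$$\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$$
for all $(x,x^*),(y,y^*)\in T$ with $x,y\in B(x_0,\delta)$. In the *directional* version, $\delta$ may also depend on $d\in S_X$, and only pairs with $e(x,y)\in B(d,\delta)$ are considered.

The equivalence of (i) and (ii) below is [4, Theorem 5]. What is new is that the weaker conditions already imply them.

**Theorem 7 (Aligned subgradients characterize approximate convexity)** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $x_0\in X$.*

(a) *The following are equivalent:*

(i) *$f$ is approximately convex at $x_0$;*

(ii) *$\partial_Cf$ is submonotone at $x_0$;*

(iii) *for each $\varepsilon>0$ there are $\delta>0$ and $\kappa\in[0,1)$ such that, for all $(x,x^*),(y,y^*)\in\partial_Cf$ with $x,y\in B(x_0,\delta)$,*
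$$\langle x^*-y^*,x-y\rangle\ge-\max\{\varepsilon,\ \kappa\|x^*-y^*\|\}\,\|x-y\|;$$

(iv) *for each $\varepsilon>0$ there is $\delta>0$ such that every alignment pair $(r,s)$ of $\partial_Cf$ on $B(x_0,\delta)$ satisfies $s\le\varepsilon$.*

(b) *$f$ is directionally approximately convex at $x_0$ if, and only if, for each $d\in S_X$ and $\varepsilon>0$ there are $\delta>0$ and a closed convex cone $K$ with $d\in\operatorname{int}K$ such that every $(K,\delta)$-alignment pair $(r,s)$ of $\partial_Cf$ on $B(x_0,\delta)$ satisfies $s\le\varepsilon$.*

(c) *If $X$ is reflexive and $f$ is weakly lower semicontinuous, it suffices in* (iv) *and* (b) *to consider pairs given by two constant sequences.*

**Proof.** The implication (i) ⇒ (ii) is in [4, Theorem 5], and (ii) ⇒ (iii) is obvious. Under (iii), passing to the limit along sequences as in (3) gives $s\le\max\{\varepsilon,\kappa s\}$. Hence $s\le\varepsilon$, which is (iv).

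We prove (iv) ⇒ (i) and the sufficiency in (b) together, taking $K=X$ in the first case. Let $\varepsilon$, $K$ and $\delta$ be as in the hypothesis. Decreasing $\delta$ preserves that hypothesis. So we may assume that $f$ is bounded below on $B(x_0,\delta)$ and, in case (b), that $B(d,\delta)\subset K$.

Let $x,y\in B(x_0,\delta/4)\cap\operatorname{dom}f$ be distinct with $y-x\in K$, and let $z\in(x,y)$. For $R:=3\delta/4$ we have $R>\|x-y\|$ and $B(z,R)\subset B(x_0,\delta)$. If $\Delta f(x,z,y)>\varepsilon$, then Theorem 2, with $\omega\equiv\varepsilon$ and $\eta=\delta$, yields a $(K,\delta)$-alignment pair on $B(x_0,\delta)$ with $s>\varepsilon$. This is excluded, so $\Delta f(x,z,y)\le\varepsilon$, as required. The last assertion of Theorem 2 gives (c) in the same way.

It remains to prove the necessity in (b). By [4, Theorem 5], $\partial_Cf$ is directionally submonotone at $x_0$. Given $d$ and $\varepsilon$, let $\delta'\in(0,1]$ be a corresponding radius. Put $\delta:=\delta'/6$, and let $K$ be the closure of $\mathbb R_+B(d,\delta)$. A unit vector $e$ with $d_K(e)\le\delta$ lies within $2\delta$ of some nonzero $k\in\mathbb R_+B(d,\delta)$. Therefore
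$$\|e-d\|\le\bigl\|e-k/\|k\|\bigr\|+\bigl\|k/\|k\|-d\bigr\|\le4\delta+2\delta=\delta'.$$
Sequences as in Definition 1 thus satisfy $\langle x_n^*-y_n^*,e_n\rangle\le\varepsilon$, and $s\le\varepsilon$. ∎

**Remark.** For general operators, (iii) is strictly weaker than (ii). In the Euclidean plane $\mathbb C$, let $T(x):=ix/|x|$ for $x\ne0$ and $T(0):=\emptyset$. If $\theta$ is the oriented angle from $x$ to $y$ and $s:=|T(x)-T(y)|$, then
$$\langle T(x)-T(y),x-y\rangle=(|x|-|y|)\sin\theta\ge-s\sqrt{1-s^2/4}\;|x-y|.$$
So $T$ satisfies (iii) at $0$, with $\kappa=\sqrt{1-\varepsilon^2/4}$ for $\varepsilon<2$. Taking $\theta=-\pi/2$ and $|y|/|x|\to0$ shows that $T$ is not submonotone at $0$.

**Corollary 7.1 (Resolvent criterion)** *A lower semicontinuous function $f$ on Euclidean $\mathbb R^n$ is approximately convex at $x_0$ if, and only if, for each $\varepsilon>0$ there is $\delta>0$ such that*
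$$\operatorname{diam}\bigl(B(x_0,\delta)\cap(I+\lambda\partial_Cf)^{-1}(a)\bigr)\le\varepsilon\lambda\qquad\text{for all }a\in\mathbb R^n,\ \lambda>0.$$

**Proof.** Constant sequences give an alignment pair exactly when $x\ne y$ and $x+\lambda x^*=y+\lambda y^*$ for some $\lambda>0$. In that case $s=\|x-y\|/\lambda$. Apply parts (a) and (c) of Theorem 7. ∎

For locally Lipschitz functions, this condition at every point characterizes the lower-$C^1$ property, by [3, Corollary 3].

**Corollary 7.2 (Sharp modulus)** *Let $f$ be lower semicontinuous and bounded below on bounded sets, and let $\omega$ be a modulus. If every alignment pair $(r,s)$ of $\partial_Cf$ on $X$ satisfies $s\le\omega(r)$, then, for all $x,y\in X$ and $t\in(0,1)$,*
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+t(1-t)\int_0^{\|x-y\|}\omega.\tag{11}$$
*If $\omega$ is concave, the error term is optimal in every space $X$, for each value of $t$ and of $\|x-y\|$.*

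**Proof.** Inequality (11) is the contrapositive of Theorem 2 with $K=X$. For optimality we use an extremal function of Korneichuk–Stechkin type (see [13]). Fix $t$ and set
$$g(\sigma):=-(1-t)^2\,\Omega\Bigl(\frac{-\sigma}{1-t}\Bigr)\quad(\sigma\le0),\qquad g(\sigma):=-t^2\,\Omega\Bigl(\frac\sigma t\Bigr)\quad(\sigma\ge0).$$
Then $|g'(\sigma)-g'(\sigma')|\le\omega(|\sigma-\sigma'|)$ for nonzero $\sigma,\sigma'$. For opposite signs this is the concavity of $\omega$. For equal signs it follows from the subadditivity of $\omega$ and from $\lambda\omega(h/\lambda)\le\omega(h)$, $0<\lambda<1$.

Choose unit vectors $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and let $f:=g\circ e^*$. Its Clarke subgradients satisfy $\|x^*-y^*\|\le\omega(\|x-y\|)$, so the hypothesis holds. Equality occurs in (11) for $x=-(1-t)Le$ and $y=tLe$, for every $L>0$. ∎

When $\omega=0$ the boundedness assumption can be removed. This strengthens the convexity criterion of [2].

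**Corollary 7.3 (Convexity)** *A lower semicontinuous function $f$ is convex if, and only if, $\partial_Cf$ has no alignment pair on $X$. In particular, $f$ is convex if, for some $\kappa\in[0,1)$,*
$$\langle x^*-y^*,x-y\rangle\ge-\kappa\|x^*-y^*\|\,\|x-y\|\qquad\text{for all }(x,x^*),(y,y^*)\in\partial_Cf.$$

**Proof.** A monotone operator has no alignment pair, which gives the necessity. Conversely, suppose that $\partial_Cf$ has none. Since $f$ is locally bounded below, Theorem 2 with $\omega=0$ shows that $f$ is convex on a ball around each point.

The connected components of $\operatorname{epi}f$ are therefore closed, connected and locally convex. Such sets are convex, by the Tietze–Nakajima–Klee theorem [11]. So each component is the epigraph of a proper lower semicontinuous convex function.

Suppose that two distinct components $\operatorname{epi}f_1$ and $\operatorname{epi}f_2$ exist. The function $h:=\min\{f_1,f_2\}$ is lower semicontinuous and bounded below on bounded sets. It agrees with $f$ near each point of $\operatorname{dom}h$, because the part of $\operatorname{epi}f$ above a small ball is connected. Hence $\partial_Ch\subset\partial_Cf$, and $h$ is convex by Corollary 7.2. This is impossible, since $\operatorname{epi}h$ is disconnected. ∎

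We turn to errors that depend on the points in an arbitrary way.

**Theorem 8 (Exact characterization for a prescribed error)** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $\gamma$ be an error function on an open convex set $U$. The following are equivalent:*

(i) *$\partial_Cf$ is $\gamma$-monotone;*

(ii) *$f$ satisfies the four points inequality (9) with error $\gamma$.*

*If $\gamma$ is finite, they are also equivalent to:*

(iii) *on each segment with endpoints in $U\cap\operatorname{dom}f$, the function $f$ is finite, absolutely continuous, and satisfies (10).*

**Proof.** (i) ⇒ (ii). Let $s$ be a real number smaller than the left-hand side of (9). The points given by Proposition 3 lie in $U$ for large $n$, so
$$s\le\limsup_n\gamma(x_n,y_n)\le\gamma(\bar x,\bar y)\le\max_{[x,u]\times[v,y]}\gamma.$$
As $s$ is arbitrary, (9) holds.

The implications (ii) ⇒ (i) and (ii) ⇒ (iii) are Propositions 5 and 6. Finally, (iii) ⇒ (ii) follows by averaging (10) over $[x,u]\times[v,y]$. ∎

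**Remark.** Take $\gamma\equiv\varepsilon$. Letting $u,v\to z$ in (9) gives $\Delta f\le\varepsilon$. Conversely, $\Delta f\le\varepsilon$ gives (9) with error $2\varepsilon$, by adding $\Delta f(x,u,v)$ and $\Delta f(u,v,y)$.

This factor $2$, which also appears in the proof of [4, Theorem 5], cannot be lowered. Let $f$ be Lipschitz on $\mathbb R$, with $f'=1$ on $(-1-\theta,-1)$, $f'=-1$ on $(1,1+\theta)$, and $f'=0$ almost everywhere else. Then $\Delta f\le1+\theta$, whereas the least constant error for $\partial_Cf$ is $2$. This is why a fourth point is needed.

**Corollary 8.1 (The optimal three points error)** *Let $\gamma:U\times U\to\mathbb R$ be continuous and symmetric, with $\gamma(a,a)=0$ and $\gamma(a,a'')\le\gamma(a,a')+\gamma(a',a'')$ whenever $a'\in[a,a'']$. Let $x,y\in U$ be distinct and $z\in(x,y)$. Then*
$$\max_f\ \Delta f(x,z,y)=\min_\pi\int\gamma\,d\pi.$$
*Here $f$ ranges over the lower semicontinuous functions, finite at $x$ and $y$, with $\gamma$-monotone Clarke subdifferential. The measure $\pi$ ranges over the couplings of the uniform probabilities on $[x,z]$ and $[z,y]$.*

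**Proof.** Parametrize $[x,y]$ by arc length, so that $x,z,y$ correspond to $0,\ell,L$. Call $\mu$ and $\nu$ the two uniform probabilities. For admissible $f$ and $\pi$, Theorem 8 gives
$$\Delta f(x,z,y)=\int g'\,d\mu-\int g'\,d\nu=\int(g'(\sigma)-g'(\sigma'))\,d\pi\le\int\gamma\,d\pi.$$

For the converse we use Kantorovich duality for continuous costs on compact sets [19, Chapter 1]. It provides continuous functions $h_1$ on $[0,\ell]$ and $h_2$ on $[\ell,L]$ such that
$$h_1(\sigma)-h_2(\sigma')\le\gamma(\sigma,\sigma'),\qquad\int h_1\,d\mu-\int h_2\,d\nu=\min_\pi\int\gamma\,d\pi.$$
Define a continuous function on $[0,L]$ by
$$h(\sigma):=\min\{h_2(\sigma')+\gamma(\sigma,\sigma')\mid\max\{\sigma,\ell\}\le\sigma'\le L\}.$$
Then $h\ge h_1$ on $[0,\ell]$ and $h\le h_2$ on $[\ell,L]$. The triangle inequality for $\gamma$ gives $h(\sigma)-h(\sigma')\le\gamma(\sigma,\sigma')$ for $\sigma<\sigma'$.

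Let $f$ be a primitive of $h$ on $[x,y]$, and $+\infty$ elsewhere. It is admissible by Theorem 8, and
$$\Delta f(x,z,y)=\int h\,d\mu-\int h\,d\nu\ge\min_\pi\int\gamma\,d\pi.\qquad∎$$

## 5 The case of other subdifferentials

Call an operator $T\subset\partial_Cf$ *adequate for $f$* if it has the following property.

**Approximate Sum Rule:** *Whenever $\psi$ is convex and Lipschitz on $X$ and $f+\psi$ has a finite local minimum at $\bar x$, there are $(x_n,x_n^*)\in T$ and $(x_n',p_n)\in\partial\psi$ with $x_n\to\bar x$, $x_n'\to\bar x$ and $\|x_n^*+p_n\|\to0$.*

This covers every subdifferential contained in $\partial_C$ on a space that is appropriate for it in the sense of [4, Section 5]. Examples are the Fréchet subdifferential on Asplund spaces, the Hadamard subdifferential on separable spaces, and the proximal subdifferential on Hilbert spaces.

No rule on $X\times X$ is assumed, so the proof of Theorem 2 is not available. We pass instead through a subgradient inequality, as is done for monotone subdifferentials in [10, 8].

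**Theorem 9 (Adequate operators)** *Let $f$ be lower semicontinuous and let $T$ be adequate for $f$. Then Theorem 8 and parts* (a) *and* (b) *of Theorem 7 hold with $T$ in place of $\partial_Cf$. Moreover, in* (iv) *and* (b) *of Theorem 7 it suffices to consider pairs for which one of the two sequences is constant.*

**Proof.** In the proof of Proposition 3, use the Approximate Sum Rule, choosing the new base points within $1/n^2$ of the Ekeland points. Since $\|\xi_n\|,\|\zeta_n\|\le n$, the right-hand side of (8) becomes $-8/n$. As $\bar x\ne\bar y$, the conclusion is unchanged. So $\gamma$-monotonicity of $T$ implies (9). Together with $T\subset\partial_Cf$, this proves Theorem 8 for $T$.

In Theorem 7, only the sufficiency of the alignment conditions needs a new argument. Suppose that $f$ is bounded below on $B(x_0,\delta)$, and that $s\le\varepsilon$ for every $(K,\delta)$-alignment pair of $T$ on this ball having one constant sequence. Exchanging the two sequences shows that the same holds for $-K$. We claim that
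$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\varepsilon\|y-x\|\tag{12}$$
whenever $(x,x^*)\in T$, $x,y\in B(x_0,\delta/4)$ and $y-x\in K\cup(-K)$.

By symmetry, assume $y-x\in K$. Put $L:=\|y-x\|$ and $R:=3\delta/4>L$. If (12) fails, then $L>0$ and, for some $c>0$,
$$a:=f(y)-\langle x^*,y-x\rangle+(\varepsilon+c)L<f(x).$$
Choose $r_0>0$ such that $f(x+w)-\langle x^*,w\rangle>a$ for $\|w\|\le r_0$. With $\varphi$ given by (4) for $\omega\equiv\varepsilon$, set
$$H(w):=f(x+w)-\langle x^*,w\rangle+\varphi(w),\qquad w\in B(0,R).$$
Then $H(y-x)=a$. Fix $M$ so large that $H(w)\le a$ implies
$$r_0<\|w\|\le(L+R)/2,\qquad d_K(w)\le\delta r_0/2.$$

The Ekeland Principle with $\sigma=1/n$ gives points $\bar w_n$ in this sublevel set. The Approximate Sum Rule then gives $(y_n,y_n^*)\in T$ and $p_n\in\partial\varphi(w_n)$ such that
$$y_n-x-\bar w_n\to0,\qquad w_n-\bar w_n\to0,\qquad x^*-y_n^*-p_n\to0.$$
These sequences are bounded. By (5), the constant sequence $(x,x^*)$ and a subsequence of $\{(y_n,y_n^*)\}_n$ define a $(K,\delta)$-alignment pair on $B(x_0,\delta)$ with $s\ge\varepsilon+c$. This contradiction proves (12).

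Adding two instances of (12) shows that $T$ is $\gamma$-monotone on the interior of $B(x_0,\delta/4)$, for the error function
$$\gamma(x,y):=\begin{cases}2\varepsilon&\text{if }y-x\in\operatorname{int}K\cup\operatorname{int}(-K),\\+\infty&\text{otherwise.}\end{cases}$$
By the first paragraph and Proposition 5, $\partial_Cf$ is $\gamma$-monotone too. Hence $\partial_Cf$ is submonotone at $x_0$ under condition (iv), and directionally submonotone at $x_0$ under the condition in (b). The corresponding approximate convexity of $f$ follows from [4, Theorem 5]. ∎
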